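# From axioms to trees: when variable importances are mean decreases of impurity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mean Decrease of Impurity (MDI) of totally randomized trees is known to be a Shapley value. This singles it out only among the scores computed from a game chosen beforehand. We prove a converse that ranges over all functions of the data distribution and presupposes no game, no impurity and no tree. For categorical data, suppose that an importance measure is nonnegative, vanishes on irrelevant variables, has a total that does not depend on the encoding of the inputs, and gives the same result whether the output is predicted in one step or in two. Then it is, up to scale, the entropy MDI of a purely random forest. When the two-step rule is imposed on the scored variable instead, we classify all continuous measures, with no condition on their total: they are exactly the sums of impurity decreases over tree nodes. Among efficient measures, equal treatment of identical variables then selects totally randomized trees, both globally and locally.

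## 1 Motivation

Variable importances are a standard way of drawing conclusions from data with machine learning. There are many of them and they often disagree. One would therefore like to know which ones follow from requirements that mention no algorithm. The MDI of a random forest (Breiman et al., 1984; Breiman, 2001) seems an unlikely candidate, since it simply adds up the split scores recorded while trees are grown.

The theory of MDI has so far gone from the algorithm to its properties. Louppe et al. (2013) computed it for totally randomized trees and showed that it vanishes exactly on irrelevant variables. Scornet (2023) identified it for greedy trees in additive models. Sutera et al. (2021) recognised the formula of Louppe et al. as the Shapley value of the game $S\mapsto I(Y;S)$, and introduced a local MDI with a similar property. The uniqueness that comes with this identity is limited, however. It concerns only scores that see the data through the $2^p$ numbers $I(Y;S)$. It does not explain the choice of these numbers, and it leaves out other forests, whose importances are not functions of them.

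We go from the properties to the algorithm. First, we show that four properties force an arbitrary importance measure to be the MDI of a forest: Shannon entropy, the nodes and the distribution of the trees all come out of the proof. We also give the corresponding classification for general impurities, and an exact condition for a forest to yield Shapley values (Section 3). Second, we characterise local MDI (Section 4). The results are compared with earlier characterisations in Section 5 and worked out on small problems in Section 6.

## 2 Background

Let $V=\{X_1,\dots,X_p\}$ be the inputs, with $p\ge2$, let $V^{-m}=V\setminus\{X_m\}$, and let $Y$ be the output. Categories are named by $\mathbb N=\{1,2,\dots\}$. A *problem* is a finitely supported distribution $P$ of $(V,Y)$. An *importance measure* is any map that assigns real numbers $\mathrm{Imp}_P(X_1),\dots,\mathrm{Imp}_P(X_p)$ to every problem.

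**Feature relevance.** Following Kohavi and John (1997), $X_m$ is *irrelevant* if it is independent of $Y$ given $B$, for every $B\subseteq V^{-m}$. This holds in particular when $X_m$ or $Y$ is constant.

**Nodes and impurities.** A *node* $b$ assigns values to a set $B\subseteq V$. It is the root if $B=\emptyset$, a leaf if $B=V$, and *intermediate* otherwise. We write $b_C$ for its restriction to $C\subseteq B$, $b^{-m}$ for its restriction to $B\setminus\{X_m\}$, and $\mathcal N_m$ for the set of nodes that do not involve $X_m$.

An *impurity* is a concave function $i$ of the class probabilities that is zero when one class has probability one. Entropy, the Gini index and the variance are examples. Splitting $b$ into one child per category of $X_m$ decreases it by

$$\Delta i(X_m,b)=i(Y|b)-\sum_a P(X_m=a|b)\,i(Y|b,X_m=a).$$

For entropy, this is $I(Y;X_m|b)$.

**Purely random forests.** A *split rule* $\kappa$ attaches to each non-leaf node $b$ a probability distribution $\kappa(\cdot|b)$ on $V\setminus B$. It may depend on the values in $b$, but not on $P$. A tree is grown down to the leaves by drawing each split variable from $\kappa$. Let $w_m(b)$ be the probability that the tree contains $b$ and splits it on $X_m$. With infinitely many trees and samples, the MDI of the forest is

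$$\mathrm{Imp}^{\kappa,i}_P(X_m)=\sum_{b\in\mathcal N_m}w_m(b)\,P(b)\,\Delta i(X_m,b).\tag{1}$$

**Shapley value.** The value of Shapley (1953) for a game $v:2^V\to\mathbb R$ is

$$\phi^{Sh}_v(X_m)=\sum_{B\subseteq V^{-m}}\omega_B\,[v(B\cup\{X_m\})-v(B)],\qquad \omega_B=\frac{|B|!\,(p-|B|-1)!}{p!}.$$

Totally randomized trees correspond to the uniform split rule, for which $w_m(b)=\omega_B$. Their MDI, denoted $\mathrm{Imp}^i_\infty$, is the Shapley value of $v_i(S)=i(Y)-\mathbb E\,i(Y|S)$ (Louppe et al., 2013; Sutera et al., 2021).

**Axioms.** We write $P[U\leftarrow U']$ for the problem in which the variable $U$ is replaced by $U'$, and $P|E$ for the problem conditioned on an event $E$. Each theorem uses some of the following properties, required on all problems.

**Positivity:** $\mathrm{Imp}_P(X_m)\ge0$.

**Null player:** $\mathrm{Imp}_P(X_m)=0$ if $X_m$ is irrelevant.

**Efficiency:** $\sum_m\mathrm{Imp}_P(X_m)$ is unchanged when the input vector is recoded by a map $\mathbb N^p\to\mathbb N^p$ that is one-to-one on its support. *The total does not depend on how the information is spread over the variables. Its value is not prescribed.*

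**Symmetry:** $\mathrm{Imp}_P(X_j)=\mathrm{Imp}_P(X_m)$ if $X_j=X_m$ almost surely. *Only identical variables are compared.*

**Output grouping:** For every $g:\mathbb N\to\mathbb N$, with $Z=g(Y)$,

$$\mathrm{Imp}_P(X_m)=\mathrm{Imp}_{P[Y\leftarrow Z]}(X_m)+\sum_zP(Z=z)\,\mathrm{Imp}_{P|Z=z}(X_m).$$

*Predicting a family of diseases, and then the disease within its family, gives a variable the same credit as predicting the disease directly.*

**Input grouping:** For every $g:\mathbb N\to\mathbb N$, with $Z=g(X_m)$,

$$\mathrm{Imp}_P(X_m)=\mathrm{Imp}_{P[X_m\leftarrow Z]}(X_m)+\sum_zP(Z=z)\,\mathrm{Imp}_{P|Z=z}(X_m).$$

*The importance of a town is that of its country, plus the mean importance of the town within a country. Nothing is required of the scores of the other variables.*

Both grouping rules are versions of the third axiom of Shannon (1948).

## 3 *Global* importances are MDI importances

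Section 3.1 derives forests from Output grouping. Section 3.2 treats Input grouping, which allows any impurity. Section 3.3 adds Symmetry and discusses greedy trees. All proofs are in Appendix A.

### 3.1 Shannon entropy

**Theorem 1 (Importances are MDI).** *An importance measure satisfies Positivity, Null player, Efficiency and Output grouping if and only if there are a constant $c\ge0$ and a split rule $\kappa$ such that, for all $P$ and $m$,*

$$\mathrm{Imp}_P(X_m)=c\,\mathrm{Imp}_P^{\kappa,H}(X_m)=c\sum_{b\in\mathcal N_m}w_m(b)\,P(b)\,I(Y;X_m|b).$$

*The products $c\,w_m(b)$ are unique.*

The same forest serves for all problems. The theorem assumes no continuity, no linearity and no symmetry between the variables. A method with these four properties therefore computes an MDI, whatever algorithm defines it. None of the four can be dropped (Example 1 in Appendix B).

The proof associates a concave function of the input distribution with each variable. Null player makes this function additive on many pairs of distributions. By concavity, its gradient at an instance then depends only on the nodes that contain this instance, and we show that this forces it to be a sum over nodes. Efficiency turns each term into an entropy, and turns the coefficients into a flow from the root to the leaves. This flow defines the forest.

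### 3.2 Other impurity measures

From here to the end of Section 4, the output takes its values in a fixed set $\{1,\dots,k\}$. A measure is *continuous* if it is continuous in $P$ on the problems carried by any fixed finite set.

**Theorem 2 (Importances are sums of impurity decreases).** *A continuous importance measure satisfies Positivity, Null player and Input grouping if and only if there are continuous impurities $i_{m,b}$, independent of $P$, such that*

$$\mathrm{Imp}_P(X_m)=\sum_{b\in\mathcal N_m}P(b)\,\Delta i_{m,b}(X_m,b).\tag{2}$$

*These impurities are unique.*

Theorem 2 uses neither Efficiency nor Symmetry, so it applies to the score of each variable separately. Equation 2 covers marginal scores, leave-one-covariate-out scores, Banzhaf values of $v_i$, and purely random forests of limited depth. The next result identifies the efficient members of this family.

**Theorem 3 (Efficiency is conservation of impurity).** *The measure in Equation 2 satisfies Efficiency if and only if, at every intermediate node $b$,*

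$$\sum_{X_m\notin B}i_{m,b}=\sum_{X_m\in B}i_{m,b^{-m}}.\tag{3}$$

*For two classes, it is then a mixture of forest importances,*

$$\mathrm{Imp}=\int_{(0,1)}\mathrm{Imp}^{\kappa_\theta,i_\theta}\,d\nu(\theta),\qquad i_\theta(\pi)=\min\Big(\frac\pi\theta,\frac{1-\pi}{1-\theta}\Big),$$

*where $\pi$ is the probability of the first class, $\nu$ is a finite measure and the $\kappa_\theta$ are split rules.*

In binary classification, the measure is thus the MDI of a forest in which each tree draws its own impurity. With three classes this conclusion can fail (Example 2 in Appendix B).

### 3.3 Totally and non totally randomized trees

Once Symmetry is required, the sign and regularity conditions are no longer needed.

**Theorem 4 (When importances are Shapley values).**

*(a) A measure that satisfies Efficiency, Symmetry and Input grouping equals $\phi^{Sh}_v$, where $v(S)$ is its total on the problem in which the variables outside $S$ are replaced by constants. If it also satisfies Positivity and Null player, it equals $\mathrm{Imp}^i_\infty$ for some impurity $i$.*

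*(b) Suppose that a measure satisfies Symmetry, is zero on constant variables, and has total $v_i(V)$. If Input grouping always holds up to an error $\varepsilon$, then each score is within $3^p\,p!\,\varepsilon$ of $\mathrm{Imp}^i_\infty$.*

In particular, adding Symmetry to Theorem 1 leaves only the multiples of $\mathrm{Imp}^H_\infty$.

Part (b) applies to the asymptotic MDI of any ensemble of fully developed trees whose construction treats the variables alike. Splits may be binary or exhaustive, and may be optimised over any number $K$ of candidates. Such a method equals $\mathrm{Imp}^i_\infty$ on all problems if and only if it satisfies Input grouping. Sutera et al. (2021) showed that several Shapley properties are lost when $K>1$. Theorem 4 traces these losses to the failure of a single rule.

## 4 *Local* importances

A local measure assigns a score $\mathrm{Imp}_P(X_m,x)$ to every instance $x$ with $P(V=x)>0$.

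### 4.1 Local axioms

We require Efficiency and Symmetry at each $x$, the instance being recoded together with the inputs. For Null player, we use the local notion of Sutera et al. (2021): the score is zero whenever $P(Y|x_B,x_m)=P(Y|x_B)$ for all $B\subseteq V^{-m}$. In Input grouping, only the group of the instance remains:

$$\mathrm{Imp}_P(X_m,x)=\mathrm{Imp}_{P[X_m\leftarrow g(X_m)]}(X_m,x^g)+\mathrm{Imp}_{P|g(X_m)=g(x_m)}(X_m,x),$$

where $x^g$ is $x$ with $x_m$ replaced by $g(x_m)$.

### 4.2 Characterisation of local MDI

**Theorem 5 (Local importances).** *A local measure satisfies these four properties if and only if*

$$\mathrm{Imp}_P(X_m,x)=\sum_{B\subseteq V^{-m}}\omega_B\,\big[f(P(Y|x_B))-f(P(Y|x_B,x_m))\big]\tag{4}$$

*for some function $f$ of the class probabilities. Its average over $x$ satisfies Positivity if and only if $f$ is concave.*

With $f=H$, Equation 4 is the asymptotic local MDI of Sutera et al. (2021). Any concave $f$ can be written $f(\pi)=i(\pi)-\sum_yu(y)\pi_y$, where $i$ is an impurity. The linear part gives the conditional SHAP values of the Bayes predictor $\mathbb E[u(Y)|V]$. Hence every local measure with these four properties and nonnegative averages is a local MDI plus a SHAP value.

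## 5 Discussion and related works

The characterisations of Shapley (1953) and Young (1985) start from a game. So do their applications to importance, such as Shapley effects (Owen, 2014; Song et al., 2016), SAGE (Covert et al., 2020) and entropy-based local scores (Sutera et al., 2021; Watson et al., 2023), and so does the alternative of Catav et al. (2021). The dependence on the chosen game is a recurring criticism (Sundararajan and Najmi, 2020; Kumar et al., 2020).

The closest analogue of Theorem 1 is due to Weber (1988). He showed that linear, monotone and efficient values with the dummy property are averages over random orders of the players. Our Lemma 1 adapts his flow argument. In our setting, however, both the linear form and the quantity to be shared have to be derived. The resulting class is also larger, since a tree chooses its next variable after seeing the values of the previous ones.

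For a single source of information, the link between additivity over successive observations and concave measures of uncertainty is known (DeGroot, 1962; Frankel and Kamenica, 2019). Expanding a chain rule in two orders, as we do repeatedly, is standard in the algebraic study of entropy (Baudot and Bennequin, 2015; Lang et al., 2022). The new point in Theorems 1 and 2 is the role of the *other* variables, which can enter only through a sum over nodes.

For that step we borrow an idea of Dawid et al. (2012), who used the symmetry of a Hessian to split local scoring rules over the cliques of a graph. They assume locality and differentiability, and do not obtain concave terms. Here locality is deduced from Null player, it concerns marginals rather than neighbouring points, and every term is shown to be concave.

Theorem 2 also bears on the debate between Shapley values and leave-one-covariate-out scores (Verdinelli and Wasserman, 2024). Reyero-Lobo et al. (2025) ask that a score vanish as soon as $X_m$ is independent of $Y$ given $V^{-m}$. Take $b\in\mathcal N_m$ with $B\ne V^{-m}$, fix the variables of $B$ at $b$, and set all the others equal to $Y$. Their axiom and Equation 2 give $\sum_{C\subseteq B}i_{m,b_C}=0$, so $i_{m,b}=0$. Under the hypotheses of Theorem 2, this axiom thus leaves only the terms that condition on all the other variables.

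## 6 Illustrations

Entropies are in bits throughout this section.

**Reading the forest from the measure.** Let $P^b$ be the problem in which the variables of $B$ are fixed at $b$ and all the others equal a fair bit $Y$. For $X_m\notin B$, Theorem 1 gives $\mathrm{Imp}_{P^b}(X_m)=c\sum_{C\subseteq B}w_m(b_C)$, hence

$$c\,w_m(b)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,\mathrm{Imp}_{P^{b_C}}(X_m).$$

The way a measure shares one bit among copies of the output therefore determines it on every problem. Equal shares $1/(p-|C|)$ give the Shapley weights.

**A forest that is not a value of the information game.** Let $p=3$. Split on $X_1$ first, then on $X_2$ if $X_1=1$ and on $X_3$ otherwise. Let $X_1$ and $X_2=X_3$ be independent and uniform on $\{1,2\}$. Let $Y=X_2$ when $X_1=1$, and let $Y$ be an independent fair bit on $\{1,2\}$ otherwise. The importances are $(0,\frac12,0)$. Exchanging the two categories of $X_1$ changes no $I(Y;S)$, but gives $(0,0,\frac12)$. This measure is covered by Theorem 1, although no function of the game can reproduce it.

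**Greedy trees.** Let $Y=(Y_1,Y_2)$ consist of two independent fair bits, with $X_1=Y$ and $X_2=Y_1$. With exhaustive splits, $K=2$ and random tie-breaking, $X_1$ is always chosen first and receives 2. If either $Y$ or $X_1$ is grouped into $Y_1$, the two variables tie and $X_1$ receives $\frac12$. Within each group, it receives 1. Both grouping rules thus fail, and their right-hand sides equal the Shapley value $\frac32$.

## 7 Conclusion

Four properties that mention neither trees nor entropy characterise the entropy MDI of purely random forests. For continuous measures, three properties already force a sum of impurity decreases. Efficiency, Symmetry and Input grouping lead to totally randomized trees, at both the global and the local level.

These results concern population quantities, and their proofs use the axioms on problems with arbitrarily many categories. Appendix C extends the Shapley characterisation to continuous variables. Extending Theorems 1 and 2 in the same way remains open, as do the best constant in Theorem 4(b) and an axiomatic description of greedy forests.

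## A Proofs

### A.1 Preliminaries

We write $|t|$ for the total mass of a nonnegative vector $t$. *Homogeneous* means positively homogeneous of degree one. For a homogeneous function, concavity is equivalent to superadditivity. We identify an impurity $i$ with $\Phi(t)=|t|\,i(t/|t|)$, and write $\mathsf H$ for this extension of entropy. A *code* of a tuple of variables is a one-to-one function of it with values in $\mathbb N$.

**Lemma 1 (Flows are forests).** *Nonnegative numbers $w_m(b)$ come from a split rule if and only if they sum to one at the root and satisfy $\sum_{X_m\notin B}w_m(b)=\sum_{X_m\in B}w_m(b^{-m})$ at every intermediate node.*

*Proof.* A tree contains $b$ at most once, as a child of one of the nodes $b^{-m}$. Both sides therefore equal the probability that it contains $b$. Conversely, take $\kappa(m|b)$ proportional to $w_m(b)$, and uniform if these all vanish. By induction on $|B|$, the tree contains a non-leaf node $b$ with probability $\sum_{X_m\notin B}w_m(b)$, and so splits it on $X_m$ with probability $w_m(b)$. ∎

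**Lemma 2 (after Shannon, 1948).** *Let $G$ be a concave function of finite probability vectors that depends only on the multiset of nonzero entries. Suppose that splitting an entry of rational mass $s$ in proportions $Q$ increases $G$ by $sG(Q)$. Then $G=cH$ with $c\ge0$.*

*Proof.* Let $u(n)$ be the value at the uniform law on $n$ points. Then $u(nr)=u(n)+u(r)$. Moreover $u$ is nondecreasing, because the uniform law on $n+1$ points is an average of uniform laws on $n$ points. Comparing powers of $n$ with powers of 2 gives $u(n)=c\log n$. For a vector $Q$ with entries $n_a/n$, splitting into equal parts gives $u(n)=G(Q)+\sum_aQ_a\,u(n_a)$, so $G(Q)=cH(Q)$. Finally, a concave function is continuous in the relative interior of each simplex. ∎

For the next two lemmas, fix $q,k\ge1$. We consider finitely supported nonnegative measures on $\mathbb N^q\times\{1,\dots,k\}$. The last coordinate is the *label*, and nodes refer to the first $q$ coordinates. Let $\mu_b\in\mathbb R_+^k$ be the vector of label masses in node $b$. A vector is *pure* if it has at most one nonzero entry.

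For a node $b$ and $t\in\mathbb R_+^k$, let $\mu[b,t]$ put mass $t_y$ on the point with label $y$, coordinates $b$ on $B$, and all other coordinates equal to $y$.

**Lemma 3 (Uniqueness).** *Let $\{1,\dots,k\}\subseteq L\subseteq\mathbb N$. Suppose that $G(\mu)=\sum_b\Psi_b(\mu_b)$ for all measures on $L^q\times\{1,\dots,k\}$, where $b$ ranges over the nodes with values in $L$ and each $\Psi_b$ vanishes on pure vectors. Then*

$$\Psi_b(t)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,G(\mu[b_C,t]).\tag{5}$$

*Proof.* Under $\mu[b,t]$, a node that involves a coordinate outside $B$ has a pure vector. Among the other nodes, the $b_C$ have vector $t$ and the rest have vector zero. Thus $G(\mu[b,t])=\sum_{C\subseteq B}\Psi_{b_C}(t)$, and Möbius inversion concludes. ∎

### A.2 The separation lemma

Call $\mu$ and $\nu$ *compatible* if $\mu_b$ and $\nu_b$ are linearly dependent for every node $b$. Equivalently, in the mixture of $\mu$ and $\nu$, the indicator of the component is independent of the label given any set of coordinates.

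**Lemma 4 (Separation).** *Let $F$ be a real function of measures that is homogeneous, superadditive, and continuous on the measures carried by any fixed finite set. Suppose that $F(\mu)=0$ when $\mu$ has a single label, and that $F(\mu+\nu)=F(\mu)+F(\nu)$ when $\mu$ and $\nu$ are compatible. Then*

$$F(\mu)=\sum_b\Phi_b(\mu_b),$$

*where the $\Phi_b$ are continuous, homogeneous, concave and zero on pure vectors.*

*Proof.* **Step 1: compatible measures have the same gradient.** We say that $F$ is differentiable at $\mu$ if its restriction to the measures with the same support is. Let $\mu$ and $\nu$ be compatible points of differentiability.

The measure $\mu+\nu$ is interior to the orthant of measures carried by its support. By concavity and homogeneity, there is a linear form $\ell\ge F$ on this orthant with $\ell(\mu+\nu)=F(\mu+\nu)$. Additivity forces $\ell(\mu)=F(\mu)$ and $\ell(\nu)=F(\nu)$. So $\ell-F$ is minimal at both points, and the partial derivatives of $F$ there are the coefficients of $\ell$. They therefore agree on the common support.

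**Step 2: the gradient is local.** Fix a finite $L\supseteq\{1,\dots,k\}$ with $|L|\ge3$. Let $E=L^q\times\{1,\dots,k\}$ and $O=(0,\infty)^E$. For $x\in L^q$, let $\nabla_x$ be the vector of the $k$ derivatives with respect to the masses at $x$, and put

$$K_x=\{\delta\in\mathbb R^E:\ \delta_{x_B}=0\text{ for all }B\}.$$

In each coordinate $j$, rename the elements of $L\setminus\{x_j\}$ injectively by integers outside $L$. Call this renaming $\rho$. If $\mu\in O$, the only nodes with values in $L$ that $\rho\mu$ charges are the $x_B$, and $(\rho\mu)_{x_B}=\mu_{x_B}$. Hence, if $\delta\in K_x$ and $\mu+\delta\in O$, the measure $\rho\mu$ is compatible with both $\mu$ and $\mu+\delta$.

Concave functions are differentiable almost everywhere. For fixed $\delta\in K_x$ and almost every such $\mu$, Step 1 therefore gives

$$\nabla_xF(\mu)=\nabla_xF(\rho\mu)=\nabla_xF(\mu+\delta).$$

Let $\eta$ have a smooth density with compact support in $(1,2)^E$, and set $G(\mu)=\mathbb E\,F(\mu+\varepsilon\eta)$. This function is smooth on $D=(-\varepsilon,\infty)^E$. Since $F$ is locally Lipschitz on $O$, we can differentiate under the expectation, and obtain

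$$\partial_\delta\nabla_xG=0\quad\text{on }D,\qquad\text{for all }x\text{ and all }\delta\in K_x.\tag{6}$$

**Step 3: $G$ is a sum over nodes.** We use the following fact. If $x$ and $x'$ agree exactly on $A$, then the vectors $\delta_{x_B}$ (all $B$) and $\delta_{x'_B}$ ($B\not\subseteq A$) can be prescribed freely by the choice of $\delta$. Indeed, for $j\notin A$ the functions $1,\mathbf 1_{x_j},\mathbf 1_{x'_j}$ on $L$ are linearly independent, because $|L|\ge3$. The same holds for $1,\mathbf 1_{x_j}$ when $j\in A$. The indicators of the listed nodes are distinct tensor products of these functions.

By Equation 6, there are smooth $k\times k$ matrix functions $h_{x,B}$ on $D$ such that

$$\partial_\delta\nabla_xG=\sum_Bh_{x,B}\,\delta_{x_B}\qquad\text{for all }\delta.\tag{7}$$

If $x$ and $x'$ agree exactly on $A$, the $(x,x')$ block of the Hessian is thus $M_{x,A}=\sum_{B\subseteq A}h_{x,B}$, and symmetry gives $M_{x,A}=M_{x',A}^{\top}$. If $x_A=x''_A$, some $x'$ agrees with both $x$ and $x''$ exactly on $A$, again because $|L|\ge3$. Hence $M_{x,A}$ depends only on the node $x_A$, and is symmetric. By Möbius inversion the same holds for $h_{x,B}$, which we now write $h_{x_B}$.

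Differentiating Equation 7 once more gives, for all $\delta$ and $\delta'$,

$$\sum_C(\partial_{\delta'}h_{x_C})\,\delta_{x_C}=\sum_C(\partial_\delta h_{x_C})\,\delta'_{x_C}.\tag{8}$$

We draw three consequences for a node $b=x_B$.

(i) *If $\delta'_{x_C}=0$ for all $C\subseteq B$, then $\partial_{\delta'}h_b=0$.* For $\delta'\in K_x$, this follows from Equation 8, since $\delta$ is free. It also holds for $\delta'\in K_{x'}$, where $x'$ agrees with $x$ exactly on $B$. By the fact above, every $\delta'$ as in (i) belongs to $K_x+K_{x'}$.

(ii) *If $\delta'_b=0$, then $\partial_{\delta'}h_b=0$.* By (i), we may assume that $\delta'_{x_C}=0$ also for $C\not\subseteq B$. Choose $\delta$ with $\delta_b$ arbitrary and $\delta_{x_C}=0$ for $C\ne B$. On the right of Equation 8, only the sets $C\subsetneq B$ remain, and for them $\partial_\delta h_{x_C}=0$ by (i). The left side is $(\partial_{\delta'}h_b)\delta_b$, which proves (ii). Since $D$ is convex, $h_b$ is a function of $\mu_b$ alone.

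(iii) *The matrix $h_b$ is the Hessian of a function $\Psi_b$ of $\mu_b$.* Take $\delta_{x_C}=\delta'_{x_C}=0$ for $C\neq B$ in Equation 8. This gives $(\partial_{t'}h_b)t=(\partial_th_b)t'$ for all $t,t'\in\mathbb R^k$. By the Poincaré lemma on the convex open set $\{\mu_b:\mu\in D\}$, $h_b$ is the Jacobian of a vector field. This field is a gradient because $h_b$ is symmetric.

The functions $G$ and $\sum_b\Psi_b(\mu_b)$ have the same Hessian. Their difference is affine and can be absorbed in the terms of the leaves. Thus $G(\mu)=\sum_b\Psi_b(\mu_b)$ on $D$, which contains $\mathbb R_+^E$.

**Step 4: removing the smoothing.** Let $\mu^y$ be the part of $\mu$ with label $y$, and put

$$\tilde G(\mu)=G(\mu)-\sum_yG(\mu^y)+(k-1)G(0).$$

This is again a sum over nodes. Its terms are $\Psi_b(t)-\sum_y\Psi_b(t_ye_y)+(k-1)\Psi_b(0)$, where the $e_y$ are the unit vectors, and they vanish on pure vectors. So they are given by Equation 5 applied to $\tilde G$.

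As $\varepsilon\to0$, $\tilde G$ tends to $F$ pointwise on $\mathbb R_+^E$, because $F$ is continuous and $F(\mu^y)=0$. Hence $F(\mu)=\sum_b\Phi_b(\mu_b)$, where $\Phi_b$ is given by Equation 5 applied to $F$. This formula does not involve $L$, so the representation holds for all measures. It also shows that $\Phi_b$ is continuous, homogeneous and zero on pure vectors.

**Step 5: each term is concave.** We use induction on $|B|$. Choose $u\in(0,\infty)^k$ at which the concave functions $\Phi_{b_C}$, $C\subsetneq B$, are all differentiable. For $j\in B$, let $b^j$ be $b$ with its $j$-th value changed, and put $\lambda=\sum_{j\in B}\mu[b^j,u]$. Given $t$ and $t'$, set

$$\mu=\mu[b,t]+N\lambda,\qquad\nu=\mu[b,t']+N\lambda.$$

We expand $F(\mu+\nu)-F(\mu)-F(\nu)\ge0$ over the nodes.

- A node that involves a coordinate outside $B$ has pure vectors under all three measures, and contributes zero.
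- Any other node that is not a restriction of $b$ has the same vector under $\mu$ and $\nu$. It contributes zero by homogeneity.
- For $C\subsetneq B$, with $n=N|B\setminus C|$, the node $b_C$ contributes $\Phi_{b_C}(2nu+t+t')-\Phi_{b_C}(nu+t)-\Phi_{b_C}(nu+t')$. This tends to zero as $N\to\infty$, since $\Phi_{b_C}(nu+t)=n\Phi_{b_C}(u)+\nabla\Phi_{b_C}(u)\cdot t+o(1)$.

Only $b$ remains in the limit, so $\Phi_b(t+t')\ge\Phi_b(t)+\Phi_b(t')$. ∎

### A.3 Proof of Theorem 1

Each term $P(b)I(Y;X_m|b)$ satisfies Positivity and Null player, and satisfies Output grouping by the chain rule. The decreases along a tree telescope to $I(Y;V)$, which gives Efficiency. We now prove the converse.

**Step 1: one concave function per variable.** A constant output gives zero scores. Output grouping then shows that renaming the classes changes no score. For a law $\mu$ of $V$, let $F_m(\mu)\ge0$ be the score of $X_m$ when the output is a code of $V$. Extend $F_m$ homogeneously.

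Given $P$, replace the output by a code of $(V,Y)$ and group it in two ways. Grouping by $V$ gives the score $F_m(P(V))$, since the inputs are constant within each group. Grouping by $Y$ gives $\mathrm{Imp}_P(X_m)+\sum_yP(y)F_m(P(V|y))$. With $\mu^y=P(V=\cdot,Y=y)$, we obtain

$$\mathrm{Imp}_P(X_m)=F_m\Big(\sum_y\mu^y\Big)-\sum_yF_m(\mu^y).\tag{9}$$

Regard $X_m$ as the label and $V^{-m}$ as the coordinates, and call the resulting relation $m$-compatibility. By Positivity, $F_m$ is superadditive. By Null player, it is additive on $m$-compatible pairs and vanishes when $X_m$ is constant. By Efficiency, the concave function $G=\sum_mF_m$ depends only on the multiset of masses of the atoms.

**Step 2: $G$ is a multiple of entropy.** In this step, only $X_1$ and $X_2$ vary, so that $G=F_1+F_2$.

Divide the entries of a probability vector into two nonempty lists $\alpha$ and $\beta$, and give them distinct indices larger than 2. For $e,f\in\{0,1\}^2$, define a law $\mu^{e,f}$ as follows. On an entry of $\alpha$, $X_j$ equals the index if $e_j=1$, and equals 1 otherwise. On an entry of $\beta$, $X_j$ equals the index if $f_j=1$, and equals 2 otherwise.

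Fix $(e_1,f_1)$. The four laws obtained by varying $(e_2,f_2)$ have the same marginal for $X_1$. Each value of $X_2$ also carries the same vector in all the laws where it occurs. These laws are thus pairwise 1-compatible. The two with $e_2=f_2$ have the same sum as the other two. Hence the alternating sum of $F_1$ over $(e_2,f_2)$ is zero. Likewise, the alternating sum of $F_2$ over $(e_1,f_1)$ is zero.

The alternating sum of $G$ over all sixteen laws therefore vanishes. The entries of $\alpha$ merge into one atom if $e=(0,0)$ and stay distinct otherwise, and similarly for $\beta$. So this identity reads

$$G(\alpha,\beta)-G(|\alpha|,\beta)=G(\alpha,|\beta|)-G(|\alpha|,|\beta|).$$

Consequently, splitting an entry $s$ of a probability vector in proportions $Q$ increases $G$ by an amount $h_Q(s)$ that does not depend on the other entries.

Now let $X_1\sim R$ and $X_2\sim Q$ be independent. All product measures with first factor $R$ are 1-compatible. Splitting according to $X_2$ therefore gives $F_1=G(R)$, and similarly $F_2=G(Q)$. Hence $\sum_ah_Q(R_a)=G(R\otimes Q)-G(R)=G(Q)$ for every $R$. Taking $R$ uniform, and then $R=(r/n,1/n,\dots,1/n)$, gives $h_Q(r/n)=(r/n)G(Q)$. By Lemma 2, $G=c\,\mathsf H$.

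**Step 3: separation.** Let $\mu_n\to\mu$ on a fixed finite set. For each $\varepsilon\in(0,1)$, eventually $\mu_n\ge(1-\varepsilon)\mu$. Then $F_m(\mu_n)\ge(1-\varepsilon)F_m(\mu)$, because $F_m$ is nonnegative and superadditive. Each $F_m$ is thus lower semicontinuous. Their sum is continuous, so each is continuous.

Apply Lemma 4 with $X_m$ restricted to $\{1,\dots,k\}$. By Lemma 3, the representations for different $k$ agree. Therefore

$$F_m(\mu)=\sum_{b\in\mathcal N_m}\Phi_{m,b}\big(\mu(b,X_m=\cdot)\big).\tag{10}$$

**Step 4: each term is a multiple of entropy.** Fix $m$ and $g:\mathbb N\to\mathbb N$. Let $g\mu$ be the image of $\mu$ when $g$ is applied to $X_m$, and let $\mu^{(z)}$ be the restriction of $\mu$ to $\{g(X_m)=z\}$. For a function $F$, put

$$\mathcal DF(\mu)=F(\mu)-F(g\mu)-\sum_z\big[F(\mu^{(z)})-F(g\mu^{(z)})\big].$$

The chain rule gives $\mathcal D\mathsf H=0$. For $j\ne m$, Equation 10 gives $\mathcal DF_j=0$ term by term. Indeed, a node that does not involve $X_m$ is unaffected by $g$. A node that involves $X_m$ receives all its mass from a single $z$, both before and after $g$ is applied.

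Since $\sum_jF_j=c\,\mathsf H$, it follows that $\mathcal DF_m=0$. Moreover $F_m(g\mu^{(z)})=0$, because $X_m$ is constant under $g\mu^{(z)}$. So $\mathcal DF_m$ is a sum over nodes of the functions

$$t\mapsto\Phi_{m,b}(t)-\Phi_{m,b}(gt)-\sum_z\Phi_{m,b}(t^{(z)}).$$

These vanish on pure vectors, and hence everywhere by Lemma 3. Taking $g$ injective shows that $\Phi_{m,b}$ depends only on the multiset of nonzero entries. General $g$ gives the splitting rule of Lemma 2. Thus $\Phi_{m,b}=c_m(b)\,\mathsf H$ with $c_m(b)\ge0$. Equation 9 becomes

$$\mathrm{Imp}_P(X_m)=\sum_{b\in\mathcal N_m}c_m(b)\,P(b)\,I(Y;X_m|b),$$

and the coefficients are unique by Lemma 3.

**Step 5: the coefficients form a flow.** Now regard $Y$ as the label. We have $P(b)I(Y;X_m|b)=\mathsf H(P_b)-\sum_a\mathsf H(P_{b,X_m=a})$, so

$$\sum_m\mathrm{Imp}_P(X_m)=\sum_b\Big[\sum_{X_m\notin B}c_m(b)-\sum_{X_m\in B}c_m(b^{-m})\Big]\mathsf H(P_b).$$

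By Step 2 and Equation 9, this total also equals $cI(Y;V)=c\,\mathsf H(P_\emptyset)-c\sum_x\mathsf H(P_x)$. By Lemma 3, the bracket equals $c$ at the root and zero at intermediate nodes. If $c=0$, Positivity makes all scores zero. Otherwise, Lemma 1 applies to $w_m(b)=c_m(b)/c$. ∎

### A.4 Proof of Theorem 2

With $Y$ as the label, a term of Equation 2 is $\Phi_{m,b}(P_b)-\sum_a\Phi_{m,b}(P_{b,X_m=a})$. It is continuous, nonnegative by concavity, and zero for irrelevant $X_m$ by homogeneity. It satisfies Input grouping by telescoping.

Conversely, fix $m$. By Input grouping and Null player, the score of $X_m$ is unchanged when its categories are renamed. For a law $\mu$ of $(V^{-m},Y)$, let $F(\mu)$ be the score of $X_m$ when $X_m$ is a code of $(V^{-m},Y)$. Extend $F$ homogeneously. It is continuous, and it vanishes when $Y$ is constant.

Given $P$, replace $X_m$ by a code of $(V,Y)$. Group this variable first by $(V^{-m},Y)$, which makes $Y$ constant within each group, and then by the original $X_m$. Comparing the two results gives

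$$\mathrm{Imp}_P(X_m)=F\Big(\sum_a\mu^a\Big)-\sum_aF(\mu^a),\tag{11}$$

where $\mu^a$ is the unnormalised law of $(V^{-m},Y)$ on $\{X_m=a\}$. Positivity makes $F$ superadditive, and Null player makes it additive on compatible pairs. Lemma 4 and Equation 11 give Equation 2.

For any representation of the form (2), taking for $X_m$ a code of $(V^{-m},Y)$ gives $F(\mu)=\sum_b\Phi_{m,b}(\mu_b)$. Uniqueness follows from Lemma 3. ∎

### A.5 Proof of Theorem 3

The total of the scores is $\sum_b\Theta_b(P_b)$, where

$$\Theta_b=\sum_{X_m\notin B}\Phi_{m,b}-\sum_{X_m\in B}\Phi_{m,b^{-m}}.$$

Assume Efficiency. Recode the inputs so that the first is a code of $V$ and the others equal 1. The total becomes $\Phi(P_\emptyset)-\sum_x\Phi(P_x)$, where $\Phi$ is the sum of the $\Phi_{1,b}$ over the nodes $b\in\mathcal N_1$ whose values all equal 1. By Lemma 3, $\Theta_b=0$ at intermediate nodes. This is Equation 3.

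Conversely, for each leaf $x$ we have $\sum_{B\subseteq V}\Theta_{x_B}=0$, since each term appears once with each sign. Equation 3 then gives $\Theta_x=-\Theta_\emptyset$. The total is $\Theta_\emptyset(P_\emptyset)-\sum_x\Theta_\emptyset(P_x)$, which is invariant under recoding.

For two classes, we use the classical representation of concave functions (see Schervish, 1989). A continuous concave $i$ on $[0,1]$ with $i(0)=i(1)=0$ equals $\int i_\theta\,d\nu_i(\theta)$ for a unique finite measure on $(0,1)$, namely $d\nu_i=\theta(1-\theta)(-i'')(d\theta)$.

Let $\nu_{m,b}$ represent $i_{m,b}$, and put $\nu=\sum_m\nu_{m,\emptyset}$. These measures satisfy Equation 3. By induction on $|B|$, they are absolutely continuous with respect to $\nu$. There are countably many nodes, so for $\nu$-almost every $\theta$ their densities satisfy all the conditions of Lemma 1. This defines $\kappa_\theta$, and integrating Equation 1 gives Equation 2. ∎

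### A.6 Proof of Theorem 4

**Lemma 5.** *Let $D$ be an importance measure that has total zero, satisfies Symmetry, is zero on constant variables, and satisfies Input grouping up to $\varepsilon$. Then $|D|\le3^p\,p!\,\varepsilon$.*

*Proof.* Say that a problem has *rank at most $r$* if, outside some set $R$ of at most $r$ variables, all nonconstant variables are identical. Let $e_r$ be the supremum of $|D|$ over these problems. The hypotheses give $e_0=0$, and every problem has rank at most $p-1$.

Take a problem of rank exactly $r\ge1$. Some $X_j\notin R$ is nonconstant, since otherwise a variable could be removed from $R$. Fix $X_m\in R$ and let $Z$ be a code of $(X_m,X_j)$. Write $d_P(U)$ for the score of the $m$-th input in $P[X_m\leftarrow U]$. Each of the following holds up to $\varepsilon$:

$$d_P(Z)\approx d_P(X_m)+\mathbb E\,d_{P|X_m}(Z),$$

$$d_P(Z)\approx d_P(X_j)+\mathbb E\,d_{P|X_j}(Z),$$

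$$\mathbb E\,d_{P|X_m}(Z)\approx\mathbb E\,d_{P|X_m}(X_j).$$

The last one groups $Z$ by $X_j$ within each category of $X_m$, which leaves $Z$ constant in every group. Hence, up to $3\varepsilon$,

$$d_P(X_m)\approx d_P(X_j)+\mathbb E\,d_{P|X_j}(Z)-\mathbb E\,d_{P|X_m}(X_j).$$

All the problems on the right have rank at most $r-1$. In the first and third terms, the $m$-th input is identical to $X_j$. In the second, every variable outside $R$ is constant. So the scores in $R$ are bounded in absolute value by $3(e_{r-1}+\varepsilon)$.

The nonconstant variables outside $R$ have equal scores, and the total is zero. Thus $e_r\le3r(e_{r-1}+\varepsilon)$. It follows that $e_r+2\varepsilon\le3r(e_{r-1}+2\varepsilon)$, and so $e_{p-1}\le2\cdot3^{p-1}(p-1)!\,\varepsilon$. ∎

Part (b) is Lemma 5 applied to $\mathrm{Imp}-\mathrm{Imp}^i_\infty$.

For part (a), Input grouping with a constant $g$ shows that constant variables score zero. For a tuple $U$ of variables, let $T_P(U)$ be the score of the first input when it is a code of $U$ and the others are constant. By Efficiency, the code is immaterial and $v(S)=T_P(S)$.

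Let $Z=g(X_m)$ and $B\subseteq V^{-m}$. Grouping both $(B,X_m)$ and $(B,Z)$ by $Z$ gives

$$T_P(B,X_m)-T_P(B,Z)=\mathbb E\big[T_{P|Z}(B,X_m)-T_{P|Z}(B)\big].$$

So each marginal contribution $T_P(B,X_m)-T_P(B)$ satisfies Input grouping, and so does $\phi^{Sh}_v$. The latter also satisfies Symmetry, is zero on constants, and has the same total as $\mathrm{Imp}$. Lemma 5 with $\varepsilon=0$ gives $\mathrm{Imp}=\phi^{Sh}_v$.

Under Null player, the argument for Equation 11 applies with the other inputs constant. It gives $T_P(U)=i(Y)-\mathbb E\,i(Y|U)$, where $i(P(Y))=T_P(Y)$ vanishes when $Y$ is constant. Positivity makes $i$ concave. Thus $v=v_i$. ∎

### A.7 Proof of Theorem 5

Equation 4 is the Shapley value of $S\mapsto f(P(Y))-f(P(Y|x_S))$, which gives Efficiency and Symmetry. Null player and Input grouping hold term by term.

Conversely, repeat the proofs of Lemma 5 and of the identity $\mathrm{Imp}=\phi^{Sh}_v$ at an instance $x$. Replace each average over groups by the term of the group that contains $x$. This is legitimate because every variable substituted or conditioned on in those proofs is a function of $V$, so its value at $x$ is defined. We find that the local measure is the Shapley value of $S\mapsto T_P(S,x_S)$. Here $T_P(U,u)$ is the local score at $U=u$ of a first input that codes $U$, the others being constant.

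Merge all the categories of $U$ other than $u$. Input grouping shows that $T_P(U,u)=\lambda(s,t)$ for some function $\lambda$, where $s=P(Y=\cdot)$ and $t=P(U=u,Y=\cdot)$. Extend $\lambda$ to all nonnegative vectors $0\ne t\le s$ by invariance under a common scaling.

For $0\ne t\le r\le s$, take three categories with vectors $t$, $r-t$ and $s-r$, and merge the first two. This gives

$$\lambda(s,t)=\lambda(s,r)+\lambda(r,t).$$

Null player gives $\lambda(t,at)=0$ for $0<a\le1$, and hence $\lambda(s,at)=\lambda(s,t)$. Define $f(\pi)=-\lambda(\mathbf 1,\pi)$, where $\mathbf 1$ is the all-ones vector. For a probability vector $s$,

$$\lambda(s,t)=\lambda(\mathbf 1,t)-\lambda(\mathbf 1,s)=f(s)-f(t/|t|).$$

This proves Equation 4.

If $f$ is concave, the averages are nonnegative by Jensen's inequality. Conversely, with a single nonconstant input $U$, the average is $f(P(Y))-\mathbb E\,f(P(Y|U))$. Its nonnegativity on all problems is the concavity of $f$. ∎

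## B Examples

**Example 1 (Each axiom of Theorem 1 is needed).** The measure $I(Y;V)/p$ fails only Null player. The measure $I(Y;X_m|V^{-m})$ fails only Efficiency. The Gini version of $\mathrm{Imp}_\infty$ fails only Output grouping.

For Positivity, let $\chi(P)=\mathbb E\big[P(X_1,X_2)/(P(X_1)P(X_2))\big]$. Give $X_1$ the score $\chi(P)-\mathbb E\,\chi(P|Y)$, give $X_2$ its opposite, and give zero to the other variables. Efficiency and Output grouping are immediate. If $X_1$ or $X_2$ is irrelevant, the ratio that defines $\chi$ is unchanged by conditioning on $Y$, so Null player holds.

When $X_1=X_2=Y$ is uniform on $n$ categories and the other inputs are constant, the score of $X_1$ is $n-1$. Any fixed combination of the terms $P(b)I(Y;X_1|b)$, even with signed weights, would give a multiple of $\log n$. Positivity is therefore needed for the form of the representation, and not only for the signs of its weights.

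**Example 2 (An efficient measure that is not a mixture of forests).** Take three classes and $p=4$. The impurities

$$i_1=\min_y\pi_y,\qquad i_2=1-\max_y\pi_y,\qquad i_3=\min(\pi_1,\pi_2),\qquad i_4=\min(\pi_1,\pi_3)+\min(\pi_2,\pi_3)$$

satisfy $i_1+i_2=i_3+i_4$. Let $i_{m,b}$ depend only on the step from $B$ to $B\cup\{X_m\}$, as follows:

- $i_1$ along $\emptyset\to\{X_1\}\to\{X_1,X_2\}$;
- $i_2$ along $\emptyset\to\{X_2\}\to\{X_1,X_2\}$;
- $i_3$ along $\{X_1,X_2\}\to\{X_1,X_2,X_3\}\to V$;
- $i_4$ along $\{X_1,X_2\}\to\{X_1,X_2,X_4\}\to V$.

All other steps get zero, so Equation 3 holds.

Suppose that this measure were a mixture of purely random forests with arbitrary impurities. By Lemma 3, the mixture would have the same node impurities. Sort the trees that split a given node on $\{X_1,X_2\}$ by $X_3$ according to how they reached it. This gives $i_3=\alpha+\beta$, where $\alpha$, $\beta$, $i_1-\alpha$ and $i_2-\beta$ are nonnegative and concave.

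On the triangle $\pi_3\ge\frac12$, $i_2$ is affine, so $\beta$ is affine too. Since $0\le\beta\le i_3$, it vanishes on two sides of this triangle, and hence on all of it. A nonnegative concave function that vanishes at an interior point is identically zero. Thus $i_3=\alpha\le i_1$, which is false at $(\frac12,\frac12,0)$.

## C Generalization to continuous variables and to regression

Let problems now be Borel laws on $\mathbb R^p\times\mathbb R$ with $\mathbb E\,Y^2<\infty$. In Input grouping, let $g$ be any Borel map, and replace the sum by an integral over regular conditional laws. The existence of this integral is part of the axiom.

*In this setting, the Shapley effects, that is, the Shapley values of $v(S)=\mathrm{Var}\,\mathbb E[Y|S]$, are the only scores that sum to $v(V)$ and satisfy Symmetry and Input grouping.*

Indeed, each marginal contribution $\mathbb E\,\mathrm{Var}(Y|B)-\mathbb E\,\mathrm{Var}(Y|B,X_m)$ satisfies Input grouping by telescoping through $\mathbb E\,\mathrm{Var}(Y|B,g(X_m))$. The difference between any such scores and the Shapley effects therefore satisfies the hypotheses of Lemma 5 with $\varepsilon=0$, constants scoring zero as before.

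The proof of that lemma applies with a Borel bijection $\mathbb R^2\to\mathbb R$ as the code. Under almost every conditional law, $Y$ remains square integrable, identical variables remain identical and constant variables remain constant. The difference is thus zero.
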